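# The Growth of Inferred Predictive Models and the Dimension That Sets It

Claude

*Autonomous unpublished manuscript*

**Abstract.** When finite-state predictive models are fitted to a process with infinitely many causal states, the fitted model grows with the data. We determine how fast, for every finite irreducible hidden Markov model and for Bayesian structural inference over all unifilar topologies. Given $T$ symbols, the posterior concentrates, up to powers of $\log T$, on $\min_n\{n+Td(n)\}$ states, where $d(n)$ is the least predictive distortion of $n$ features. The growth exponent is $D/(D+2)$, where $D$ is the quantization dimension of the mixed states. The box-counting and information dimensions do not determine it. Uncountable ε-machines always force growth at least as fast as a power of $T$. Countable ones can give power laws too, and also an intermediate growth governed by partitions into primes.

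---

A small hidden Markov model (HMM) usually generates a process with infinitely many causal states. An observer who fits finite unifilar machines to such a process never settles on one. What can be measured is the rate at which the selected machine grows, and one would like to know which property of the process that rate reveals.

Marzen and Crutchfield [1] raised this question as perhaps the most important use of their bounds on predictive features. By comparing distortion with sampling noise of order $T^{-1/2}$, they argued for at most $T^{\dim_0/2}$ inferred states. They proposed that the box-counting dimension $\dim_0$ of the mixed states typically controls the growth. Since topologies are too numerous to enumerate, they tested Bayesian structural inference (BSI) [2] on one renewal process, with a hand-picked family of candidates.

Later work concerns the memory needed when the source is known. Jurgens and Crutchfield [3] developed the information dimension $\dim_1$ of Blackwell's measure [4] as a complexity measure. Closest to us, Feng and Meng [5] bound a unifilar machine's loss from below by the quantization error of its next-symbol predictions, and point out that the quantization dimension governs this bound. They give upper bounds for positive transition matrices by uniform rounding, in general with a different exponent. For inference, divergence rates are known for Markov order estimators [6], and for a unifilar order estimator on certain specially constructed sources [7].

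Here we answer the inference question itself. The candidates may include every unifilar topology, and the main theorem assumes nothing about the generator beyond irreducibility.

***Background.*** The generator has $k$ hidden states, an alphabet of $m\ge2$ symbols, and nonnegative labeled transition matrices $A_x$. Their sum $A$ is stochastic and irreducible, with stationary distribution $\nu$. For a word $w$, let $A_w$ be the corresponding product.

A *mixed state* is a point $y$ of the simplex $\Delta$ of distributions over hidden states. Its *future morph* $P_y$ and its update by $w$ are
$$P_y(w)=yA_w\mathbf 1,\qquad y^w=yA_w/P_y(w).$$
The data $X_{0:T}=X_0\cdots X_{T-1}$ have law $P=P_\nu$. Let $Y_t$ be the mixed state given the infinite past $X_{:t}$. The *Blackwell measure* $\mu$ is the law of $P_{Y_0}$ on the finite-dimensional space $W$ spanned by the morphs. The ε-machine is *countable* if $\mu$ is carried by a countable set, and *uncountable* otherwise.

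Following Ref. [1], the least predictive distortion of $n$ features is
$$d(n)=\inf_{\mathcal R} I[X_{:0};X_{0:}\mid\mathcal R],$$
where $\mathcal R$ ranges over functions of the past with at most $n$ values. These features need not be recursively updatable.

A *topology* $M$ has $|M|$ states. Each has at least one outgoing edge, and at most one per symbol. The topology is *complete* if no edge is missing. A *machine* is a topology together with a start state and emission probabilities.

BSI averages over a uniform start state and independent Dirichlet emission probabilities, with a fixed parameter $\alpha>0$, to obtain a likelihood $Q_M$. A prior $\Pi$ on topologies then gives the mixture $Q_\Pi=\sum_M\Pi(M)Q_M$ and the posterior $\Pi(M)Q_M/Q_\Pi$. We write $\langle\cdot\rangle$ for posterior means, and
$$R_T=\log\frac{P(X_{0:T})}{Q_\Pi(X_{0:T})}$$
for the excess code length.

The weights $e^{-\beta|M|}$ used in Ref. [1] cannot be normalized over all topologies. We allow any prior for which, with some $\beta,\gamma>0$,
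$$\sum_M\Pi(M)e^{\beta|M|}<\infty,\qquad \Pi(M)\ge(2|M|)^{-\gamma|M|}\ \text{ for all complete, strongly connected }M. \tag{1}$$
For example, one may draw the size from a geometric distribution and then a topology of that size uniformly.

***Results.*** The governing quantity is
$$K(T)=\min_{n\ge1}\{n+T\,d(n)\}. \tag{2}$$
It resembles Barron and Cover's index of resolvability [8], but is defined by static features alone. We first show that it gives the inferred size, then find its exponent, and finally evaluate it in two examples. Proofs are in the Supplementary Materials.

***Inferred Model Size.***

**Theorem 1.** *Take any generator and any prior satisfying (1), and put $a=3(k+1)(k+4)+2$. Almost surely, for all large $T$,*
$$K(T)(\log T)^{-a}\le|M|\le K(T)(\log T)^{a} \tag{3}$$
*with posterior probability at least $1-1/T$. The mean $\langle|M|\rangle$ and the size of every most probable topology also satisfy (3). So does $R_T$, up to an additive random constant in the lower bound.*

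The proof must turn an optimal set of features into a time-homogeneous deterministic machine without assuming that the updates contract. It must also exclude all smaller machines, however slowly they mix. One rounding lemma drives both steps (App. B).

With contraction we can remove the logarithmic gap. Call a generator *contracting* if there are $C<\infty$ and $\theta<1$ such that
$$P_y\le CP_z,\qquad \|P_{y^w}-P_{z^w}\|\le C\theta^{|w|}\|P_y-P_z\| \tag{4}$$
for all $y,z$ and all allowed words $w$. Here $\|\cdot\|$ is the $L^1$ norm. Generators whose labeled matrices have positive entries are contracting (App. D). They include the "mess3" examples of Ref. [1].

**Theorem 2.** *Let the generator be contracting, with $K(T)\ge T^c$ for some $c>0$ and all large $T$. Let the prior satisfy (1) and $\sum_M\Pi(M)|M|^{\beta|M|}<\infty$. For each $\varepsilon>0$ there is $C_\varepsilon$ such that, for large $T$ and with probability at least $1-\varepsilon$, the posterior gives mass at least $1-1/T$ to*
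$$C_\varepsilon^{-1}K(T/\log T)\le|M|\le C_\varepsilon K(T/\log T).$$

***Mixed-State Dimensions.*** Let $\overline D$ and $\underline D$ be the upper and lower limits of $2\log n/\log(1/d(n))$. They are the mean-square quantization dimensions of $\mu$ in Hellinger distance. Define also
$$\tau(q)=\limsup_{j\to\infty}\frac{\log\sum_B\mu(B)^q}{j\log2},\qquad \dim_q=\frac{\tau(q)}{1-q},$$
where $B$ runs over the dyadic cubes in $W$ with side $2^{-j}$ and positive mass.

**Theorem 3.** *In the setting of Theorem 1, almost surely,*
$$\overline q:=\limsup_{T\to\infty}\frac{\log\langle|M|\rangle}{\log T}=\frac{\overline D}{\overline D+2},\qquad \underline q:=\liminf_{T\to\infty}\frac{\log\langle|M|\rangle}{\log T}=\frac{\underline D}{\underline D+2}. \tag{5}$$
*Moreover:*

1. *Always, $\overline q\le(k-1)/(k+1)$.*
2. *If the ε-machine is uncountable, then $\underline q>0$.*
3. *If the generator is contracting, then $\overline q=\inf\{q>0:\tau(q)<2q\}$. When positive, $\overline q$ solves*
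$$q=\frac{\dim_q}{\dim_q+2}. \tag{6}$$

Part 3 uses a theorem of Kesseböhmer, Niemann, and Zhu [9]. Equation (6) says that inference measures the Rényi dimension whose order equals the growth exponent itself. In particular, contracting generators have $\overline q\le\dim_0/(\dim_0+2)$, so a positive exponent $\dim_0/2$ is never attained. Informally, the reason is that competing machines are scored on the same data. Their common sampling noise cancels, and the distortion that can be resolved is about $|M|/T$ rather than $T^{-1/2}$.

***Countable ε-Machines.*** Reference [1] observed logarithmic growth for one countable ε-machine. Other behavior is possible.

**Theorem 4.** *(a) For all $p,r\in(0,\frac12)$ there is a contracting two-state generator with finite statistical complexity, $\dim_1=0$, and $\dim_0=\log2/\log(1/r)$, for which*
$$K(T)\asymp T^q,\qquad q=\frac{\log2}{\log(1/(pr^2))}.$$

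*(b) For the three-state generator*
$$A_0=\frac14\begin{pmatrix}1&1&0\\0&1&0\\0&0&1\end{pmatrix},\quad A_1=\frac14\begin{pmatrix}1&0&0\\1&0&0\\0&0&1\end{pmatrix},\quad A_2=\frac18\begin{pmatrix}1&0&1\\2&0&2\\2&0&2\end{pmatrix}$$
*and any prior satisfying (1), almost surely*
$$\log\langle|M|\rangle\sim2\pi\sqrt{\frac{\log_4T}{3\log\log T}}. \tag{7}$$

In (a), Theorem 2 gives $|M|\asymp(T/\log T)^q$. Varying $p$ changes the exponent while $\dim_0$ and $\dim_1$ stay fixed.

In (b), the model grows faster than every power of $\log T$ and slower than every power of $T$. Up to scale, the upper-left blocks of $A_0$ and $A_1$ generate Okniński's semigroup of intermediate growth; see Nathanson [10] for its connection with primes.

***Conclusion.*** For every finite irreducible HMM, the tradeoff $d(n)$ between features and predictive power determines the size of the inferred machine, up to logarithmic factors. This confirms the link between mixed-state geometry and model selection that Ref. [1] anticipated, with a different dimension and a different exponent.

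Three limitations remain. Theorem 1 does not distinguish among polylogarithmic growth rates. We do not claim that the two limits in (5) always agree. Finally, we have determined the number of inferred states but not their entropy, which would require local control of the posterior near typical mixed states.

---

# Supplementary Materials

Throughout, $\ell=\log T$ and $T$ is large. Positive constants $c,C$ depend only on the generator and the prior, and may change from line to line. Let $\nu_*$ be the smallest coordinate of $\nu$.

## Appendix A: Distances between future morphs

For laws $P,Q$ on sequences, put $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Let $H_L$ be the same distance on the first $L$ symbols, and let $P^w$ be the law of the continuation after $w$.

We use the standard facts $H_L\uparrow H$, $H^2\le\|P-Q\|\le2H$, and [11]
$$H^2\le \mathrm{KL}(P\|Q)\le(2+\log\|dP/dQ\|_\infty)H^2. \tag{A1}$$
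We also need three elementary relations, with sums over $|w|=L$:
$$H^2(P,Q)=H_L^2(P,Q)+\sum_w\sqrt{P(w)Q(w)}\,H^2(P^w,Q^w), \tag{A2}$$
$$\sum_wP(w)H^2(P^w,Q^w)\le4H^2(P,Q), \tag{A3}$$
$$E_Pg\le2E_Qg+2\|g\|_\infty H^2(P,Q)\quad\text{for } g\ge0. \tag{A4}$$
Expanding the square gives (A2). For (A3), write $p,q$ for densities and take $L^2$ norms in
$$\sqrt{P(w)}\,(\sqrt{p^w}-\sqrt{q^w})=(\sqrt p-\sqrt q)+(\sqrt{Q(w)}-\sqrt{P(w)})\sqrt{q^w}.$$
Here $Q^w$ may be arbitrary if $Q(w)=0$, and the same proof works for a finite horizon. Inequality (A4) follows from $p\le2q+2(\sqrt p-\sqrt q)^2$.

Write $h(y,z)=H(P_y,P_z)$, and similarly $h_L$. Define the quantization error
$$V(n)=\min_{\mathcal C\subset\Delta,\ |\mathcal C|\le n}E\,h^2(Y_0,\mathcal C).$$
Data processing gives $h(y,z)\le|\sqrt y-\sqrt z|$, so $\Delta$ has an $\varepsilon$-net of $C\varepsilon^{1-k}$ points.

The distortion of a feature $\mathcal R$ is the minimum of $E\,\mathrm{KL}(P_{Y_0}\|P_{z(\mathcal R)})$ over maps $z$ into $\Delta$, attained at $z(\mathcal R)=E[Y_0|\mathcal R]$. Replacing $z$ by $(1-\delta)z+\delta\nu$ moves it by at most $\sqrt{2\delta}$, and bounds the likelihood ratio in (A1) by $1/(\delta\nu_*)$. Hence
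$$V(n)\le d(n)\le C\log(1/\delta)\,(V(n)+\delta),\qquad0<\delta\le\tfrac12. \tag{A5}$$

We next need exponential forgetting. Travers [12] proved exponential convergence of entropy estimates for path-mergeable generators. The short argument below avoids that hypothesis. Exterior products are a familiar tool in filter stability [13].

**Lemma 1.** *There is $\lambda>0$ such that, for all $y,z,L$:*

*(a) $h^2(y,z)\le h_L^2(y,z)+Ce^{-\lambda L}$.*

*(b) If $P_z\ge\delta P_y$, then $\sum_{|w|=L}P_y(w)h^2(y^w,z^w)\le C\delta^{-1/2}e^{-\lambda L}$.*

*Proof.* Omitting terms of weight zero, set
$$\Sigma_L(y,z)=\sum_{|w|=L}\sqrt{P_y(w)P_z(w)}\,\|P_{y^w}-P_{z^w}\|^{1/2}.$$
The weights sum to at most one. Hölder's inequality and (A2) therefore give
$$\Sigma_L(y,z)\le\sqrt2\,\big(h^2(y,z)-h_L^2(y,z)\big)^{1/4}\longrightarrow0.$$

Define linear maps $\Phi_w$ on $W$ by $(\Phi_wp)(u)=p(wu)$, and fix a norm on $\Lambda^2W$. For probability measures $p,q\in W$ we have $\|p\wedge q\|\asymp\|p-q\|$. Indeed, $p\wedge q=p\wedge(q-p)$, and contracting $p\wedge q$ with the total-mass functional returns $q-p$. Thus
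$$\|(\Lambda^2\Phi_w)(P_y\wedge P_z)\|\asymp P_y(w)P_z(w)\|P_{y^w}-P_{z^w}\|. \tag{A6}$$

Let $s_L=\sum_{|w|=L}\|\Lambda^2\Phi_w\|^{1/2}$. By (A6), $\Sigma_L(y,z)\le Cs_L$. Conversely, the wedges of morphs of vertices of $\Delta$ span $\Lambda^2W$. So $s_L$ is at most a constant times the sum of $\Sigma_L$ over pairs of vertices, and $s_L\to0$. Since $s_{L+L'}\le s_Ls_{L'}$, the decay is exponential.

Finally, $h^2(y^w,z^w)\le\sqrt2\|P_{y^w}-P_{z^w}\|^{1/2}$. Part (a) now follows from (A2), and part (b) from $P_y(w)\le\delta^{-1/2}\sqrt{P_y(w)P_z(w)}$. ∎

## Appendix B: Turning features into a machine

Let $\Delta_\kappa$ consist of the mixed states whose nonzero coordinates are all at least $\kappa$.

**Lemma 2.** *Let $0<\eta,\kappa\le\frac12$, and let $\mathcal C\subset\Delta$ have at most $n$ points. There is a Borel map $\rho:\Delta_\kappa\to\Delta_\kappa$, with at most $Cn(\eta^{-2}\log\frac1\kappa)^{k+1}$ values, such that*
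$$e^{-\eta}z\le\rho(z)\le e^\eta z,\qquad h(z,\rho(z))\le\eta\,(h(z,\mathcal C)+\kappa). \tag{B1}$$

*Proof.* Classify $z$ by three pieces of data:

- its support, and the integers $\lfloor\eta^{-1}\log z_i\rfloor$ on that support;
- a nearest point of $\mathcal C$;
- the number $r=2^j\kappa$, with $j\ge0$, such that $r\le h(z,\mathcal C)+\kappa<2r$.

There are at most $Cn(\eta^{-1}\log\frac1\kappa)^k\log\frac1\kappa$ classes, and each has diameter at most $4r$.

Fix $z_0$ in a class. On that class the densities $f_z=dP_z/dP_{z_0}$ are linear in $z$ and lie in $[e^{-1/2},e^{1/2}]$. So $h(y,z)$ is comparable, with absolute constants, to $\|f_y-f_z\|_{L^2(P_{z_0})}$. This is a Euclidean seminorm in dimension at most $k$. The class therefore splits into at most $(C/\eta)^k$ pieces of diameter at most $\eta r$. Send each piece to one of its own points. ∎

Apply Lemma 2 to $(1-\delta)Y_0+\delta\nu$, with $\kappa=\delta\nu_*$ and $\mathcal C$ optimal. This shows that $V$ has no long plateaus:
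$$V(n')\le2\eta^2V(n)+C\delta\quad\text{whenever } n'\ge Cn\big(\eta^{-2}\log\tfrac1\delta\big)^{k+1}. \tag{B2}$$

**Lemma 3.** *For every $n$ and large $T$, there is a complete machine $Q$ with at most $Cn\ell^{3k+4}$ states such that, on $T$ symbols,*
$$\mathrm{KL}(P\|Q)\le C\ell\,(\ell+TV(n)).$$

*Proof.* Set $\delta=T^{-2}$ and $L=\lceil C_0\ell\rceil$, with $C_0$ a large constant. Set $\eta=1/(600L)$ and $\kappa=\delta\nu_*(a_*/2)^L$, where $a_*$ is the least positive entry of the matrices $A_x$. Take $\mathcal C$ optimal for $V(n)$, and take $\rho$ from Lemma 2.

Starting from $Z_0=\nu$, define
$$\hat Y_t=\begin{cases}\rho\big((1-\delta)Z_t+\delta\nu\big)&\text{if } L\mid t,\\ \rho(Z_t)&\text{otherwise,}\end{cases}\qquad Z_{t+1}=\hat Y_t^{X_t}.$$
The machine's state is $(t\bmod L,\hat Y_t)$, and it emits $x$ with probability $P_{\hat Y_t}(x)$. Edges of probability zero are made into loops.

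One update and one rounding multiply the least nonzero coordinate by at least $a_*/2$. So every argument of $\rho$ lies in $\Delta_\kappa$. The state count follows from $\log(1/\kappa)\le C\ell$. By induction, the supports of $Z_t$ and $\hat Y_t$ contain that of $Y_t$. All updates below are thus almost surely defined, and $P_{Y_t}\le P_{\hat Y_t}/\kappa$.

Consider one period of the clock, with its times relabeled $0,\dots,L$. Using $L^2$ norms of random variables, put
$$\varepsilon_t=\|h(Y_t,\hat Y_t)\|_2,\quad \zeta_t=\|h(Y_t,Z_t)\|_2,\quad \zeta=\max_{1\le t\le L}\zeta_t,\quad v=\sqrt{V(n)}+\sqrt\delta.$$
For $1\le t\le L$, the triangle inequality gives
$$h(Y_t,Z_t)\le h\big(Y_0^{X_{0:t}},\hat Y_0^{X_{0:t}}\big)+\sum_{j=1}^{t-1}h\big(Z_j^{X_{j:t}},\hat Y_j^{X_{j:t}}\big). \tag{B3}$$
By (A3), the first term has norm at most $2\varepsilon_0$. For $t=L$ its norm is at most $\sqrt\delta$, by Lemma 1(b), since $\hat Y_0\ge\delta\nu/2$ and $C_0$ is large.

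For the $j$th summand, condition on $X_{:j}$. Let $g(w)=h^2(Z_j^w,\hat Y_j^w)$, with $g=0$ where this is undefined. By (B1), the two updated states agree coordinatewise within a factor $e^{2\eta}$, so $g\le4\eta^2$. Inequalities (A4) and (A3) give
$$E_{P_{Y_j}}g\le8h^2(Z_j,\hat Y_j)+8\eta^2h^2(Y_j,Z_j).$$
Also, by (B1),
$$h(Z_j,\hat Y_j)\le\eta\big(h(Y_j,Z_j)+h(Y_j,\mathcal C)+\kappa\big).$$
Each summand in (B3) therefore has norm at most $6\eta(\zeta+v)$. Summing,
$$\zeta\le2\varepsilon_0+\frac{\zeta+v}{100},\qquad \zeta_L\le v+\frac{\zeta+v}{100}.$$
The first inequality gives $\zeta\le3\varepsilon_0+v$. Using (B1) once more,
$$\varepsilon_t\le2\zeta+v\quad(0<t<L),\qquad \varepsilon_L\le2\zeta_L+5v\le\tfrac12\varepsilon_0+8v.$$

Thus $\varepsilon_t\le C(2^{-i}+v)$ throughout the $i$th period. Convexity, the chain rule, and (A1) now yield
$$\mathrm{KL}(P\|Q)\le\big(2+\log\tfrac1\kappa\big)\sum_{t<T}\varepsilon_t^2\le C\ell\,(L+Tv^2).\qquad∎$$

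## Appendix C: Scaling of the posterior

**Lemma 4.** *For large $T$, every machine $Q$ with at most $n$ states satisfies*
$$\sum_{|x|=T}\sqrt{P(x)Q(x)}\le2\exp\big(-cTV(n)/\ell\big).$$

*Proof.* Complete the machine with edges of probability zero. Let $Q_s$ be its law from state $s$. Choose $z_s\in\Delta$ minimizing $H_L(P_{z_s},Q_s)$, and put $\mathcal C=\{z_s\}$. For all $z$ and $s$ we have $h_L(z,z_s)\le2H_L(P_z,Q_s)$. By Lemma 1(a),
$$h^2(z,\mathcal C)\le4H_L^2(P_z,Q_s)+Ce^{-\lambda L}. \tag{C1}$$

Fix any $y\in\Delta$, any state $s$, and $0\le j<k$. Condition on a prefix $uw$ with $|u|=j$ and $|w|=L$. Then
$$\begin{aligned}16H^2_{2L+k}(P_y,Q_s)&\ge\sum_{u,w}P_y(uw)\,h^2(y^{uw},\mathcal C)-Ce^{-\lambda L}\\&\ge\frac12\sum_wP_{yA^j}(w)\,h^2(\nu^w,\mathcal C)-Ce^{-\lambda L}.\end{aligned}$$
The first line uses (A3) and (C1). The second uses Lemma 1(b), with $\nu\ge\nu_*y^u$.

Irreducibility gives $\sum_{j<k}yA^j\ge c\nu$. Since $Y_L=Y_0^{X_{0:L}}$, Lemma 1(b) also gives
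$$\sum_wP(w)h^2(\nu^w,\mathcal C)\ge\tfrac12V(n)-Ce^{-\lambda L}.$$
Average over $j$ and take $L$ to be a large multiple of $\ell$. We obtain
$$H^2_{2L+k}(P_y,Q_s)\ge cV(n)-T^{-2},$$
uniformly in $y$ and $s$.

The conditional affinity $\sum\sqrt{PQ}=1-H^2/2$ of each block of length $2L+k$ is therefore at most $\exp(-cV(n)+T^{-2})$, whatever came before it. Multiply over the $\lfloor T/(2L+k)\rfloor$ blocks. ∎

*Proof of Theorem 1.* Write $K=K(T)$ and $b=3k+7$. Note that $1\le K\le CT$ and $K(2T)\le2K(T)$. Likelihoods are evaluated at $X_{0:T}$ unless stated otherwise. The passage from affinities to likelihood bounds follows the standard method of Ref. [8].

*Step 1: one topology has high evidence.* We claim that almost surely, for all large $T$, some topology $M_T$ satisfies
$$\Pi(M_T)Q_{M_T}\ge e^{-K\ell^b}P. \tag{C2}$$

For $2^{j-1}<T\le T'=2^j$, take $Q$ from Lemma 3 for the horizon $T'$, with $n$ attaining $K(T')$. Its divergence on $T'$ symbols is at most $Cj^2K(T')$. The process $\log(P/Q)(X_{0:t})$ is a submartingale, and its negative part has mean at most one. Doob's inequality shows that it stays below $Cj^4K(T')$ up to time $T'$, except with probability $j^{-2}$.

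To make the topology strongly connected, choose a word $u$ of length $3j$ with $P(u)\le2^{-3j}$. Let the machine also record the longest suffix of its input that is a proper prefix of $u$. Whenever $u$ is completed, it returns to the start state and clears this record. Every state now leads to the start. Keeping the states reachable from the start gives a complete, strongly connected topology $M_T$ with $N\le CK\ell^{3k+5}$ states.

The likelihood is unchanged unless $u$ occurs in $X_{0:T'}$, which has probability at most $2^{-2j}$. By Borel–Cantelli, only finitely many of the exceptional events occur.

For an emission distribution $\phi$, the distributions $\phi'\ge(1-1/T)\phi$ have Dirichlet mass at least $cT^{-m\max(\alpha,1)}$. Using such a $\phi'$ at every state multiplies the likelihood by at least $(1-1/T)^T\ge1/4$. Including the start state and the prior (1),
$$\Pi(M_T)Q_{M_T}\ge T^{-CN}Q. \tag{C3}$$
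This proves (C2). In particular, $R_T\le K\ell^b$.

*Step 2: large topologies are excluded.* The process
$$\Xi_T=\sum_M\Pi(M)e^{\beta|M|}Q_M/P$$
is a nonnegative supermartingale with finite mean. So $\Xi=\sup_T\Xi_T$ is almost surely finite, and
$$\langle e^{\beta|M|}\rangle=\Xi_Te^{R_T}\le\Xi e^{R_T}. \tag{C4}$$
Eventually, the posterior mass of $|M|>K\ell^{b+1}$ is below $1/(2T)$.

*Step 3: small topologies are excluded.* Note that $a-1=(b+5)(k+1)+1$. Put $n=\lfloor K\ell^{1-a}\rfloor$. There is nothing to prove unless $n\ge1$.

For $n'=\lfloor K/2\rfloor$, definition (2) gives $Td(n')\ge K/2$. By (A5) with $\delta=T^{-2}$, we get $TV(n')\ge cK/\ell$. Inequality (B2) applies with $\eta^2=\ell^{-b-4}$, and yields
$$TV(n)\ge cK\ell^{b+3}. \tag{C5}$$

In any machine with at most $n$ states, round the emission probabilities up to multiples of $1/T$ and renormalize. On every word of length $T$, the original likelihood is at most $e^m$ times the new one. There are at most $T^{Cn}$ rounded machines.

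By Markov's inequality, Lemma 4, and (C5), the probability that some rounded machine has $Q/P\ge e^{-K\ell^{b+1}}$ is at most
$$2T^{Cn}\exp\big(\tfrac12K\ell^{b+1}-cK\ell^{b+2}\big)\le T^{-2}.$$
Hence almost surely, for large $T$,
$$Q_M\le e^{m-K\ell^{b+1}}P\quad\text{for all } |M|\le n. \tag{C6}$$
By (C2), these topologies have posterior mass below $1/(2T)$.

Steps 2 and 3 prove (3). Step 3, Jensen's inequality, and (C4) give
$$\tfrac12K\ell^{1-a}\le\langle|M|\rangle\le\beta^{-1}(R_T+\log\Xi).$$
With $R_T\le K\ell^b$, this proves the bounds on the mean and on $R_T$. Finally, a most probable topology $\hat M$ satisfies (C2). So $e^{\beta|\hat M|}\le\Xi e^{K\ell^b}$, and (C6) forces $|\hat M|>n$. ∎

## Appendix D: Contracting generators

Suppose first that every $A_x$ has positive entries. Then $yA_x\le CzA_x$, so $P_y\le CP_z$. Birkhoff's contraction theorem [14] gives $\|P_{y^w}-P_{z^w}\|\le C\theta^{|w|}$. By (A6), $\|\Lambda^2\Phi_w\|\le C\theta^{|w|}P(w)^2$. A second use of (A6) gives (4).

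Now assume only (4). Likelihood ratios are bounded, so $d\asymp V$ and $h$ is comparable to a norm on $W$. Since $W$ is finite-dimensional, words of some fixed length $J$ separate its elements, and $h_J\asymp h$. Updating an optimal $\mathcal C$ by all allowed words of length $j$ gives
$$V(m^jn)\le C\theta^{2j}V(n). \tag{D1}$$

*Proof of Theorem 2.* Put $K'=K(T/\ell)$. Fix $L_0$ so that words of length $L_0$ contract $h$ by a factor $1/4$. Take $n$ attaining $K'$, and $\mathcal C$ optimal for $V(n)$.

Build a machine with states $(z,w)$, where $z\in\mathcal C$ and $|w|<L_0$, which predicts from $z^w$. When $w$ reaches length $L_0$, it clears $w$ and replaces $z$ by the point $z'\in\mathcal C$ nearest to $z^w$. Edges of probability zero are loops. Over one block,
$$h(Y_{t+L_0},z')\le2h(Y_{t+L_0},z^w)+h(Y_{t+L_0},\mathcal C)\le\tfrac12h(Y_t,z)+h(Y_{t+L_0},\mathcal C).$$
Taking $L^2$ norms and using (4) within blocks gives $\mathrm{KL}(P\|Q)\le C(1+TV(n))$, from any start state. We may therefore restrict the machine to a closed, strongly connected component. It has at most $Cn$ states.

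By (C3) and Markov's inequality, there is $B=B(\varepsilon)\ge1$ such that $R_T\le BK'\ell$ with probability at least $1-\varepsilon/3$. Repeat Step 2 with $|M|^{\beta|M|}$ in place of $e^{\beta|M|}$. Since $\log K'\asymp\ell$, this gives the upper bound.

For the lower bound, we remove the factor $\ell$ from Lemma 4 when $n$ is at least a fixed positive power of $T$. Given a machine with at most $n$ states, form $\mathcal C$ as in that lemma, using $H_J$. Choose $L\asymp\ell$ with $\theta^L\le T^{-2}$, and set
$$g(y)=\min\{h^2(y,\mathcal C),1/L\},\qquad S=\sum_{0\le i<\lfloor T/J\rfloor}g\big(\nu^{X_{0:iJ}}\big).$$
The conditional affinity of a $J$-block starting from the mixed state $y$ is at most $e^{-c_1g(y)}$, for some $c_1\in(0,1]$. Hence $E[\sqrt{Q/P}\,e^{c_1S}]\le1$.

Adding an $L^{-1/2}$-net to $\mathcal C$ shows that $Eg(Y_0)\ge V(n+CL^k)\ge V(2n)$. Divide the terms of $S$ into groups of $2L$. Condition on the data before a group. By (4), each of its last $L$ terms has conditional mean at least $cEg(Y_0)-C\theta^L$. These terms sum to at most one. Applying $e^{-x}\le1-x/2$ on $[0,1]$, group by group, gives
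$$Ee^{-c_1S}\le Ce^{-cTV(2n)}.$$
By Cauchy–Schwarz,
$$E(Q/P)^{1/4}\le Ce^{-cTV(2n)}. \tag{D2}$$

Take $n=\lfloor K'/(4m^j)\rfloor$. Definition (2) gives $Td(2nm^j)\ge K'\ell/2$, so (D1) gives $TV(2n)\ge c\theta^{-2j}K'\ell$. Choose the constant $j$ large, depending on $B$, and apply (D2) to the $T^{Cn}$ rounded machines of Step 3. With probability tending to one, $Q_M\le e^{m-2BK'\ell}P$ for all $|M|\le n$. Comparing with $R_T\le BK'\ell$ finishes the proof. ∎

## Appendix E: Growth exponents

*Proof of Theorem 3.* By Theorem 1, it suffices to study $K$. Fix $s>0$ and $n$. If $d(n)\le n^{-2/s}$, then $K(T)\le2n$ for $T\le n^{1+2/s}$. If $d(n)\ge n^{-2/s}$, then monotonicity of $d$ gives $K(T)\ge n$ for $T\ge n^{1+2/s}$. Applying these statements to all large $n$, or along subsequences, proves (5).

Taking $\delta=V(n)$ in (A5) shows that $d$ and $V$ define the same dimensions. The nets of App. A give $\overline D\le k-1$, which is part 1.

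For part 3 we use Theorem 1.1 and Remark 1.3 of Ref. [9]. They state that a compactly supported probability measure on Euclidean space has upper mean-square quantization dimension $2q_*/(1-q_*)$, where $q_*=\inf\{q>0:\tau(q)<2q\}$. This applies to $\mu$ because (4) makes $h$ comparable to a Euclidean norm on $W$. If $q_*>0$, continuity of $\tau$ gives (6).

For part 2 we construct two words that act with disjoint images. Write $p_t=P_{Y_t}$. If $p_t$ is an atom of $\mu$, then almost surely so is $p_{t+1}$. By ergodicity, the atoms have total mass zero or one. So $\mu$ has no atoms.

Let $U\subset W$ be a linear subspace of least dimension with $\mu(U)>0$, and let $F$ be the polytope of morphs lying in $U$. Each proper face of $F$ spans a smaller subspace, and so is null. We can thus choose distinct points $\xi_1,\xi_2$ of the support of $\mu|_U$ in the relative interior of $F$.

Write $N_i(r)$ for the closed norm ball in $F$ about $\xi_i$. Choose a polytope $F'$ in the relative interior of $F$, and $r>0$, so that $N_1(2r)$ and $N_2(2r)$ are disjoint subsets of $F'$. Any $p,p'\in F'$ satisfy $p'\ge cp$.

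Fix $i$. By the ergodic theorem, $\Pr(p_0,p_L\in N_i(r))$ does not tend to zero as $L\to\infty$. Apply Lemma 1(b) to each vertex of $F'$. We find $L$ and a word $w_i$ for which the following event has positive probability:
$$p_0,p_L\in N_i(r),\qquad X_{0:L}=w_i,\qquad \|p^{w_i}-p_L\|\le r\ \text{ for every vertex } p \text{ of } F'.$$
On this event $p_L\in U\cap\Phi_{w_i}U$, so that subspace has positive mass. Minimality forces $\Phi_{w_i}U=U$.

Thus $f_i(p)=p^{w_i}$ is an invertible projective map, and its denominator $p(w_i)$ is bounded below on $F'$. So it is bi-Lipschitz there. It sends the vertices of $F'$, and hence all of $F'$, into $N_i(2r)$. Stationarity gives $\mu(f_iE)\ge c\mu(E)$ for Borel sets $E\subset F'$.

It follows that the $2^j$ sets $f_{i_1}\circ\cdots\circ f_{i_j}(F')$ have masses and mutual distances at least $c^j$. A set of $2^j-1$ points stays at distance at least $c^j/2$ from one of them. Hence $V(2^j-1)\ge e^{-Cj}$, and $\underline D>0$. ∎

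## Appendix F: Countably infinite ε-machine examples

*Proof of Theorem 4(a).* The hidden state is a bit, and the alphabet is $\{0,1,2,3\}$.

- Each symbol $i\in\{0,1\}$ is emitted with probability $p$. The bit is then kept with probability $r$, and otherwise set to $i$.
- With probability $1-2p$, the generator reports its bit as symbol 2 or 3, with error probability $1/3$. It then redraws the bit uniformly.

Identify a mixed state with the probability $y$ that the bit is 1. Symbol $i\in\{0,1\}$ maps $y$ to $ry+(1-r)i$, and symbols 2 and 3 map it to $1/2$. The likelihood ratio of two morphs comes from the first report alone, so $P_y\le2P_z$. Hence $h(y,z)\asymp|y-z|$ and (4) holds.

The word since the last report is $w\in\{0,1\}^*$ with probability $(1-2p)p^{|w|}$. It determines the causal state and has finite entropy. So the statistical complexity is finite and $\dim_1=0$.

The $2^j$ states with $|w|=j$ are $cr^j$-separated, and every state with longer $w$ is within $r^j$ of one of them. This gives the stated $\dim_0$. It also gives
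$$V(2^{j+1})\le C(2pr^2)^j,\qquad V(2^{j-1})\ge c(2pr^2)^j.$$
Therefore $K(T)\asymp\min_j\{2^j+T(2pr^2)^j\}\asymp T^q$. ∎

*Proof of Theorem 4(b).* Symbol 2 has conditional probability at least $1/4$, and resets the mixed state to $(\frac12,0,\frac12)$. Write the word since the last 2 as
$$w=0^{f_1-1}1\cdots0^{f_s-1}1\,0^j,$$
and put $N=f_1\cdots f_s$. Multiplying the matrices shows that the mixed state is proportional to $(N,Nj,1)$. It also shows that $w$ has probability between $4^{-|w|-1}$ and $N(j+1)4^{-|w|}$.

Let $\sigma(N)$ be the sum of the prime factors of $N$, with multiplicity. It is additive over products, and $\sigma(f)\le f$. The number $G(L)$ of integers with $\sigma(N)\le L$ counts partitions into primes of integers up to $L$. By Hardy and Ramanujan [15],
$$\log G(L)\sim2\pi\sqrt{L/(3\log L)}. \tag{F1}$$

*Upper bound.* Fix $z\in(1,4)$. Since $\sum_{f\ge1}f4^{-f}=4/9$, we can choose $B$ with
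$$\sum_{f\le B}f4^{-f}+\sum_{f>B}f(z/4)^f<1.$$
Let $S$ be the sum of those $f_i$ that exceed $B$. The bound on word probabilities gives $Ez^S<\infty$. So outside an event of probability $O(1/T)$, we have $S\le\log_zT$ and $|w|\le C\ell$.

In that case the product of the large factors has at most $G(\log_zT)$ possible values. The integer $j$ and the multiplicities of the small factors have at most $(C\ell)^{B+1}$. By (A5),
$$K(T)\le(C\ell)^{B+1}G(\log_zT)+O(\ell).$$

*Lower bound.* Fix $\varepsilon>0$, and choose $B$ so that $\log f\le\varepsilon f$ for $f>B$. At least $G(L)/(L+1)^B$ integers with $\sigma(N)\le L$ have no prime factor up to $B$. Each of them satisfies $N\le e^{\varepsilon L}$.

The corresponding state $(N,0,1)/(N+1)$ has mass at least $4^{-L-1}$, and it emits 2 with probability $\frac14+\frac1{4(N+1)}$. These states are therefore $ce^{-2\varepsilon L}$-separated. For $n<G(L)/(L+1)^B$, it follows that
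$$V(n)\ge c\,4^{-L}e^{-4\varepsilon L}.$$
Take $L=\lfloor\ell/(\log4+5\varepsilon)\rfloor$. Then $TV(n)\ge ce^{\varepsilon L}\ge G(L)$ for large $T$, and so $K(T)\ge G(L)/(L+1)^B$.

Let $z\uparrow4$ and $\varepsilon\downarrow0$, and apply (F1). This gives (7) with $K(T)$ in place of $\langle|M|\rangle$. Theorem 1 transfers it to $\langle|M|\rangle$, since $\log\log T$ is negligible on this scale. ∎
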